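# Lossless agnostic active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The agnostic active learner of Dasgupta, Hsu, and Monteleoni requests some labels of an i.i.d. sample, fills in the rest, and hands the result to a supervised learner. We ask how many labels are needed if the empirical risk minimizers of the completed sample must be *exactly* those of the true one. For sample size $m$, best-in-class error $\nu$ and disagreement coefficient $\theta$, disagreement-based sampling needs about $\theta\nu m$. We give an algorithm whose leading term is $\tilde O(d\nu m)$, where $d$ is the VC dimension, and we show that this term is optimal up to logarithmic factors. The improvement is impossible on worst-case samples. It comes from an isolation lemma for the near-minimizers of an i.i.d. sample, which holds for every VC class and every distribution.

## Introduction

Dasgupta, Hsu, and Monteleoni (2007) reduce active learning to supervised learning. Their algorithm splits a sample of size $m$ into a set $T$, whose labels are requested, and a set $\hat S$, whose labels are inferred. Learning from $\hat S\cup T$ then enjoys the same error bound as learning from the true labels, at a cost of $\tilde O(\theta(\nu m+d))$ requests.

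It is natural to want more from a completed sample. Call an active learner *lossless* if, with high probability, it identifies the empirical risk minimizers (ERMs) of the fully labeled sample. Such a learner inherits every high-probability property of supervised ERM, including fast rates and limit laws. How many labels does losslessness cost?

An example suggests that little can be saved. Take $s$ equally likely points, and let hypothesis $h_j$ label only the $j$th point positive. Suppose positive labels are rare or absent, so that $\nu\approx1/s$ and $\theta\approx s/2$. If the sample contains each point equally often, then one positive label, hidden anywhere, decides the ERM. A lossless learner must read $\Omega(m)=\Omega(\theta\nu m)$ labels.

An i.i.d. sample, however, does not contain each point equally often. The counts fluctuate by $\sqrt{\nu m}$, and a typical hypothesis needs about that many hidden positives to overtake the leader. Sparse spot checks can rule this out. For $s=m^{1/3}$, our results show that the cost falls from $\Omega(m)$ to $\tilde\Theta(m^{2/3})$.

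Our main contribution is to show that sampling noise always helps in this way. We give a lossless learner that requests, in expectation,
$$\tilde O\left(d\,\nu m+\bar\theta\,d^{3/2}\sqrt{\nu m+d}\right)$$
labels. Here $\bar\theta$ is a uniform version of the disagreement coefficient, never larger than the star number of the class. There is no noise condition, the best hypothesis need not be unique, and the learner knows neither $\nu$ nor $\bar\theta$.

The difficulty is that exponentially many hypotheses can be nearly tied, at many distance scales at once. We prove that the troublesome ties are confined to few sample points. After $\tilde O(\nu m+d)$ points are set aside, the hypotheses within $t$ mistakes of the optimum have Gaussian width $\tilde O(t\sqrt d)$, for all $t$ down to about $d$. The learner labels these points and subsamples the others.

The factor $d$ may look like the residue of a union bound, but it is necessary: some distributions force $\Omega(d\nu m/\log d)$ requests, even from a learner that knows the distribution. A second term of order $\bar\theta\sqrt{\nu m}$ is also necessary, up to logarithms.

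### Related work

Disagreement-based sampling originates with Cohn, Atlas, and Ladner (1994). It was extended to the agnostic setting by Balcan, Beygelzimer, and Langford (2006), whose algorithm Hanneke (2007) analyzed through the disagreement coefficient. In the example above with no positive labels, all hypotheses are optimal, so these agnostic methods request every label.

Hanneke (2025) removed the disagreement coefficient from the leading term for the usual goal of reaching error $\nu+\varepsilon$. His leading term is $\nu$ times the passive sample size, and his learner does not recover the ERM. Our bounds show that exact recovery costs a further factor of $d$ in the worst case, up to logarithms. Our estimator borrows his idea of isolating a small region in which the noise is concentrated.

Jain and Jamieson (2019) and Katz-Samuels, Zhang, Jain, and Jamieson (2021) do identify the best classifier on a fixed pool, with bounds that depend on the pool's unknown gaps. We share their elimination framework, and the latter paper's use of Gaussian width. Their bounds charge constant variance to every label, and both are $\tilde\Omega(m)$ on i.i.d. pools from our example. We know of no earlier general guarantee for exact recovery with a leading term free of the disagreement coefficient.

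That randomness separates an optimum from its rivals is the theme of Mulmuley, Vazirani, and Vazirani (1987) and Beier and Vöcking (2006). Caponnetto and Rakhlin (2006) proved that the diameter of the near-minimizers of empirical risk vanishes asymptotically; Lemma 5 is a quantitative statement of that kind. We use it only for the lower-order term. Our proofs also draw on soft-max interpolation and Stein-type concentration (Chatterjee, 2005, 2007), on chaining with information bounds (Asadi, Abbe, and Verdú, 2018), and on the idea of Gilmer (2022) that unions of independent sparse random sets gain entropy.

## Preliminaries

### Learning framework and uniform convergence

Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension $d\ge1$, under the usual measurability assumptions. The *pool* consists of $m\ge2$ independent draws $z_i=(x_i,y_i)$ from a distribution $\mathcal D$. The learner sees all the $x_i$ and pays once for each $y_i$ it requests. Write $\mathrm{err}(h)=\Pr[h(x)\ne y]$ and $\rho(h,h')=\Pr[h(x)\ne h'(x)]$. Let $h^*$ attain $\nu=\min_h\mathrm{err}(h)$.

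Let $e_h=\{i:h(x_i)\ne y_i\}$, $L(h)=|e_h|$, $L^*=\min_hL(h)$, and
$$V_t=\{h\in\mathcal H:L(h)\le L^*+t\}.$$
The goal is to identify $V_0$. We write $h\triangle h'$ for the set of indices on which $h$ and $h'$ differ. For $V\subseteq\mathcal H$, $\mathrm{DIS}(V)$ is the union of these sets over pairs in $V$, and $\mathrm{diam}(V)$ is their largest size.

The letters $c,C$ denote positive absolute constants that may change from line to line. Given $\delta\in(0,1/2]$, put
$$\ell=C_0\ln(m/\delta),\qquad\bar d=d\ell,\qquad k=\nu m+\bar d,$$
with $C_0$ large. By Sauer's lemma, $\mathcal H$ labels any $m^4$ points in at most $e^{\bar d}$ ways. The notation $\tilde O$ hides fixed powers of $\ell$, and "w.h.p." means with probability $1-O(m^{-2})$. Our label bounds are trivial if $k>m$, so we assume $k\le m$.

We use the following form of the normalized Vapnik–Chervonenkis bound (Dasgupta, Hsu, and Monteleoni, 2007, Lemma 1).

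**Lemma 1.** *W.h.p., for all $h,h'\in\mathcal H$,*
$$\left|\sqrt{L(h)}-\sqrt{m\,\mathrm{err}(h)}\right|\le C\sqrt{\bar d},\qquad\left|\sqrt{|h\triangle h'|}-\sqrt{m\rho(h,h')}\right|\le C\sqrt{\bar d}.$$
*In particular $|L^*-\nu m|\le C\sqrt{\bar dk}$, $L^*\le Ck$, and*
$$V_{\sqrt k}\subseteq\mathcal H_0:=\{h:m\,\mathrm{err}(h)\le\nu m+C_1\sqrt{\bar dk}\}.$$

### Disagreement coefficients

**Definition 1.** *Let $B(h,r)$ be the closed $\rho$-ball in $\mathcal H$, and let $\Delta(h,r)$ be the probability that two of its members disagree on $x$. Set*
$$\theta=1\vee\sup_{r\ge k/m}\frac{\Delta(h^*,r)}r,\qquad\bar\theta=1\vee\sup_{h\in\mathcal H_0}\ \sup_{r\ge1/m}\frac{\Delta(h,r)}r.$$

The first is the usual coefficient. The second allows all near-optimal centers and all scales, because the ERM need not be close to $h^*$ and must be located exactly. We have $\theta\le\bar\theta$, and $\bar\theta$ is at most the star number of $\mathcal H$ (Hanneke and Yang, 2015).

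### Gaussian width

We identify subsets of $[m]$, and hypotheses restricted to the pool, with vectors in $\{0,1\}^m$.

**Definition 2.** *For $\mathcal F\subseteq\{0,1\}^m$, $Q\subseteq[m]$ and a standard Gaussian vector $g$, let*
$$w(\mathcal F,Q)=\mathbb E\max_{v\in\mathcal F}\sum_{i\notin Q}g_iv_i,\qquad w(\mathcal F)=w(\mathcal F,\emptyset).$$

By the symmetry of $g$, the families $V$ and $\{e_h:h\in V\}$ have the same widths. We use three standard facts (Ledoux and Talagrand, 1991, Chapter 3). Here $w=w(\mathcal F,Q)$, and distances are Hamming distances outside $Q$.

- **(W1)** If $\mathcal F$ has diameter $r$, then $r/(2\pi)\le w^2\le2r\ln|\mathcal F|$.
- **(W2)** An $r$-separated subset of $\mathcal F$ has at most $\exp(Cw^2/r)$ members.
- **(W3)** Width does not increase when we pass to a subfamily, or multiply the $g_i$ by constants in $[0,1]$.

## Lossless selective sampling

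### A general algorithm for exact recovery

The algorithm keeps a candidate set $V$ with $V_0\subseteq V\subseteq V_t$, and halves $t$ in each round. The constant $C_2$ comes from Lemma 8.

> **Algorithm 1**
>
> Initially, $V:=\mathcal H$ and $t:=m$. While $t>\bar d$:
>
> 1. Find a smallest $Q$ with $w(V,Q)\le C_2\ell^4t\sqrt d$, and request its labels.
> 2. Use Lemma 2 to compute $\tilde L$, whose differences on $V$ are within $t/4$ of those of $L$.
> 3. Set $V:=\{h\in V:\tilde L(h)\le\min_V\tilde L+t/4\}$ and $t:=t/2$.
>
> Request all labels in $\mathrm{DIS}(V)$, and return the minimizers of $L$ on $V$.

Choosing $Q$ requires no new labels, and minimality gives $Q\subseteq\mathrm{DIS}(V)$.

### Bounds for error differences

Step 2 samples each point at a rate proportional to the local density of mistakes. This makes its main cost proportional to the number of mistakes, however large $\mathrm{DIS}(V)$ is.

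**Lemma 2.** *Fix any labeled pool, a nonempty $V\subseteq\mathcal H$, a set $Q$ of known labels, and $0<t\le m$. Let $w=w(V,Q)$. There is a procedure that requests labels only in $\mathrm{DIS}(V)$ and, with probability at least $1-\delta/m^2$, returns $\tilde L$ with*
$$|\tilde L(h)-\tilde L(h')-L(h)+L(h')|\le t/4\quad\text{for all }h,h'\in V$$
*after a number of requests at most*
$$\tilde O\left(1+\frac{w^2}{t^2}\max_{h\in V}L(h)+\frac{d\,|\mathrm{DIS}(V)|}t\right).$$

*Proof.* Let $I=\mathrm{DIS}(V)\setminus Q$, which we may assume is nonempty. Fix $b\in V$, and put $E=e_b\cap I$, $\mu(G)=|G\cap E|$ and $A_h=(h\triangle b)\cap I$. The contribution of $I$ to $L(h)-L(b)$ is $|A_h|-2\mu(A_h)$. So it suffices to estimate the differences of the $\mu(A_h)$ to within $t/8$.

Let $K=(C_3\ell^3w/t)^2$, and let $p_0$ be $\min(1,C_3\ell^3\bar d/t)$ rounded up to a power of two. If $p_0=1$, request all of $I$. Otherwise, let $\mathcal A=\{A_h\triangle A_{h'}:h,h'\in V\}$, so that $|\mathcal A|\le e^{2\bar d}$.

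*Removing dense regions.* Given $\alpha>0$, define $\mathrm{cost}(A)=\alpha|A|+u$, where $u=C\bar d/p_0$. We construct $B\subseteq I$ with
$$|B|\le|E|/\alpha,\qquad\mu(A\setminus B)\le16\ell^2\,\mathrm{cost}(A)\quad\text{for all }A\in\mathcal A.\tag{1}$$

Start with $B=\emptyset$. In stage $s=1,2,\dots$, sample $I$ afresh at rate $p_0$. Let $\hat\mu_s(G)$ be $1/p_0$ times the number of sampled points in $G\cap E$. While some $A\in\mathcal A$ has $\hat\mu_s(A\setminus B)>9s^2\mathrm{cost}(A)$, add $A$ to $B$. Let $P_s$ be the total cost of the sets added in this stage, and $B^s$ the resulting set. Stop when $P_s=0$, or after $\ell$ stages.

For fixed $G$, Chernoff's bound gives $|\sqrt{\hat\mu_s(G)}-\sqrt{\mu(G)}|\le C\sqrt{x/p_0}$ with probability at least $1-2e^{-x}$. Given $B^{s-1}$, at most $Je^{2J\bar d}$ sets have the form
$$G=(A_1\cup\dots\cup A_j)\setminus(B^{s-1}\cup A_{j+1}\cup\dots\cup A_J),\qquad A_1,\dots,A_J\in\mathcal A.$$
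Hence, except with probability $e^{-\ell}$, for all $J$ and all such sets,
$$\left|\sqrt{\hat\mu_s(G)}-\sqrt{\mu(G)}\right|\le\sqrt{Ju}\le\Big(\sum_{i\le J}\mathrm{cost}(A_i)\Big)^{1/2}.\tag{2}$$

Take $G=B^{s+1}\setminus B^s$. By construction, $\hat\mu_{s+1}(G)\ge9(s+1)^2P_{s+1}$. Because stage $s$ terminated, $\hat\mu_s(G)\le9s^2P_{s+1}$. Applying (2) in both stages gives
$$3\sqrt{P_{s+1}}\le\sqrt{P_{s+1}}+\sqrt{P_s+P_{s+1}},$$
so $P_{s+1}\le P_s/3$. Likewise $3\sqrt{P_1}\le\sqrt{|E|}+\sqrt{P_1}$, so $P_1\le|E|/4$. Thus $\alpha|B|\le\sum_sP_s\le|E|$. A nonzero cost is at least $1$, so some stage $s\le\ell$ adds nothing. In that stage, (2) gives $\sqrt{\mu(A\setminus B)}\le(3s+1)\sqrt{\mathrm{cost}(A)}$, which proves (1).

*Choosing the rates.* For each power of two $p\in[p_0,1/2]$, construct $B_p$ as above with $\alpha=p/K$. Let $q_i$ be the largest $2p$ for which $i\in B_p$, or $p_0$ if there is none. If $q_i=p<1$, then $i\notin B_p$. Therefore (1) gives
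$$\sum_{i\in I}q_i\le p_0|I|+2\ell K|E|,\qquad\sum_{i\in A\cap E}\Big(\frac1{q_i}-1\Big)\le C\ell^3\Big(\frac{|A|}K+\frac{\bar d}{p_0^2}\Big)\tag{3}$$
for all $A\in\mathcal A$. Sample each $i\in I$ afresh with probability $q_i$, and estimate $\mu(A_h)$ by importance weighting. Let $X_h$ be the error of this estimate.

*Chaining.* Let $N_j\subseteq V$ be a maximal $2^j$-separated set outside $Q$. Here $j$ runs from $0$ until $2^j$ first exceeds the diameter, at which point $N_j$ is a singleton. Link each member of $N_j$ to a member of $N_{j+1}$ within distance $2^{j+1}$. By (W1) and (W2), the number $a_j=\ln|N_j|+\ell$ satisfies $2^ja_j\le C\ell w^2$; also $a_j\le2\bar d$. By Bernstein's inequality and (3), except with probability $2e^{-\ell}$, the increment of $X$ along every link out of $N_j$ has magnitude at most
$$C\sqrt{\ell^3(2^j/K+\bar d/p_0^2)\,a_j}+Ca_j/p_0\le C\ell^2\big(w/\sqrt K+\bar d/p_0\big).$$
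There are at most $\ell$ levels, so $|X_h-X_{h'}|\le t/8$ for all $h,h'\in V$ when $C_3$ is large.

By Chernoff's bound, the total number of requests is $\tilde O(1+p_0|I|+K|E|)$, as claimed. The failure probabilities sum to at most $C\ell^2e^{-\ell}\le\delta/m^2$. □

### Correctness and fall-back analysis

**Lemma 3.** *W.h.p., for all $t\ge0$,*
$$|\mathrm{DIS}(V_t)|\le C\theta(k+t)\quad\text{and}\quad|\mathrm{DIS}(V_t)|\le C\bar\theta\,(\mathrm{diam}(V_t)+\bar d).$$

*Proof.* Take a maximal $(1/m)$-separated subset of $(\mathcal H_0,\rho)$ containing $h^*$. It has at most $e(d+1)(2em)^d\le e^{\bar d}$ members (Haussler, 1995). W.h.p., for each member $f$ and each $j\in[m]$, Chernoff's bound gives
$$|\mathrm{DIS}(B(f,j/m))|\le2m\Delta(f,j/m)+C\bar d.$$
By Lemma 1, $V_t\subseteq B(h^*,C(k+t)/m)$. Also $V_t\subseteq B(f,C(\mathrm{diam}(V_t)+\bar d)/m)$ for any member $f$ within $1/m$ of an ERM. Both claims follow from Definition 1. □

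**Theorem 1.** *On every pool, Algorithm 1 returns $V_0$ with probability at least $1-\delta$. On an i.i.d. pool, it requests $\tilde O(\theta k)$ labels in expectation.*

*Proof.* With probability at least $1-\delta/m$, every call to Lemma 2 succeeds. Suppose $V_0\subseteq V\subseteq V_t$ at the start of a round. Every ERM survives Step 3, and every survivor has $L(h)\le L^*+t/2$. So the invariant persists. The labels in the final $\mathrm{DIS}(V)$ determine all differences of $L$ on $V$, which proves correctness.

Failure events have probability $O(1/m)$, so they contribute $O(1)$ expected requests. The rounds with $t\le k$ and the final step request labels only in $\mathrm{DIS}(V_k)$, which has size $O(\theta k)$. When $t>k$, we have $\max_VL\le Ct$, and so $w(V)^2\le Ct\bar d$ by (W1). Then $Q=\emptyset$, and the round costs $\tilde O(\theta d)$ by Lemmas 2 and 3. □

The algorithm also yields a completed sample. Let $T$ hold the requested labels, and let $\hat S$ hold the other points, labeled as all ERMs label them. Each label that this alters lowers $L$ by one throughout $V_0$, and by at most one elsewhere. So the empirical risk minimizers of $\hat S\cup T$ are exactly $V_0$.

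### Isolation of near-minimizers

We now show that Step 1 is cheap on i.i.d. pools. If the near-minimizers were very diverse, a soft minimizer would be very sensitive to individual examples, and would overfit by more than uniform convergence allows. For single hypotheses, this reasoning bounds the diameter of $V_t$. For *unions* of error sets, it bounds the width outside a small set.

Throughout this subsection we may assume $|\mathcal H|\le e^{\bar d}$. To see this, draw $m^4$ examples from $\mathcal D$, and draw the pool from their empirical distribution. This changes the law of the pool by at most $m^{-2}$ in total variation. W.h.p. it raises $\nu m$ by at most $1$. The two results used later, Lemmas 5 and 8, therefore transfer to $\mathcal D$ with a change of constants.

**Definition 3.** *Let $\mathcal T$ be a fixed nonempty set of $J$-tuples of hypotheses. For $\tau\in\mathcal T$, let $S_\tau(z)$ count the entries of $\tau$ that err on $z$, and let $U_\tau=\min(S_\tau,1)$. For a finite sample $Z=(z_i)$ and independent standard Gaussians $g_i$, let*
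$$F_s(Z)=\mathbb E_g\ln\sum_{\tau\in\mathcal T}\exp\sum_i\big(sg_iU_\tau(z_i)-S_\tau(z_i)\big).$$
*Let $\langle\cdot\rangle_s$ be the average over $\tau$ with these exponential weights. For $\eta>0$, set*
$$\Gamma(Z)=F_\eta(Z)-F_0(Z),\qquad u_Z(z)=\frac1\eta\int_0^\eta\mathbb E_g\langle U_\tau(z)\rangle_s\,ds.$$

Thus $u_Z$ is a convex combination of the functions $U_\tau$, and $\Gamma\ge0$ by Jensen's inequality.

Suppose that $Z$ is the pool and $t\ge\bar d$. Let $\mathcal U$ be any family of unions $e_{h_1}\cup\dots\cup e_{h_J}$ whose tuples lie in $\mathcal T\cap V_t^J$. Then $F_\eta\ge\eta w(\mathcal U)-J(L^*+t)$ and $F_0\le J\bar d-JL^*$, so
$$\eta\,w(\mathcal U)\le\Gamma(Z)+2Jt.\tag{4}$$

**Lemma 4.** *There is an absolute constant $\eta_0\in(0,1)$ such that, for all $\eta\le\eta_0$ and every $Z$,*
$$\Gamma(Z)\le C\eta^2\sum_i\big(u_{Z-z_i}(z_i)-u_Z(z_i)\big).$$

*Proof.* We have $\frac d{ds}F_s=\sum_i\mathbb E[g_i\langle U_\tau(z_i)\rangle_s]$. Fix $s\le\eta_0$, an index $i$, and all Gaussians other than $g_i$. Let $\phi(a)$ be the weighted probability that $U_\tau(z_i)=1$ when the $i$th term of the exponent is replaced by
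$$-(S_\tau-U_\tau)(z_i)-aU_\tau(z_i).$$
The actual probability is $\phi(1-sg_i)$. Writing $p=\phi(0)$, we have $\phi(a)=pe^{-a}/(pe^{-a}+1-p)$. Hence
$$|\phi'(a)|\le e^{|a|}p(1-p),\qquad\phi(0)-\phi(1)\ge(1-e^{-1})p(1-p).$$
In particular, $|\phi(1-sg_i)-\phi(1)|\le s|g_i|e^{1+s|g_i|}p(1-p)$. For small $\eta_0$, it follows that
$$\mathbb E_{g_i}[g_i\phi(1-sg_i)]\le Cs\,p(1-p),\qquad p-\mathbb E_{g_i}\phi(1-sg_i)\ge\tfrac12p(1-p).$$
Compared with $a=0$, deleting $z_i$ changes only the weights of tuples with $U_\tau(z_i)=1$, and can only increase them. So the probability after deletion is at least $p$. Combine the two inequalities, average over the other Gaussians, sum over $i$, and integrate over $s$. □

**Lemma 5.** *For $t\ge\bar d$, we have $\mathbb E\,\mathrm{diam}(V_t)\le C\ell t\sqrt{\bar dk}$.*

*Proof.* For $t\ge\sqrt k$, use $\mathrm{diam}(V_t)\le2(L^*+t)$. Otherwise take $J=1$ and $\mathcal T=\mathcal H_0$. Since $z_i$ is independent of $Z-z_i$,
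$$\mathbb E\sum_iu_{Z-z_i}(z_i)\le\nu m+C_1\sqrt{\bar dk}.$$
Also $\sum_iu_Z(z_i)\ge L^*$. Lemmas 1 and 4 therefore give $\mathbb E\Gamma\le C\eta^2\sqrt{\bar dk}$.

For $x\ge3t/\eta_0$, choose $\eta=3t/x$. If $V_t\subseteq\mathcal H_0$ and $w(V_t)\ge x$, then $\Gamma\ge t$ by (4). By Markov's inequality and (W1),
$$\Pr[\mathrm{diam}(V_t)\ge j]\le Ct\sqrt{\bar dk}/j+O(m^{-2})\qquad\text{for }j\ge Ct^2.$$
Sum over $j\le m$ and use $t^2\le t\sqrt k$. □

**Lemma 6.** *Fix $\bar d\le t\le\sqrt k$ and $M\ge1$. Let $\mathcal U_J$ be the family of sets of size at most $M$ that are unions of $J$ error sets of members of $V_t$. W.h.p., for all $J\le m$ with $\mathcal U_J\neq\emptyset$,*
$$\frac{w(\mathcal U_J)}J\le C\left(\sqrt t\,\Big(\frac{M\bar d}J\Big)^{1/4}+\sqrt{\frac{\ell k}J}+t\right).$$

*Proof.* Fix $J$ and put $M'=2M+CJ\bar d$. Let $\mathcal T$ consist of the tuples in $\mathcal H_0^J$ with $m\,\mathbb E_zU_\tau(z)\le M'$. Lemma 1, Chernoff's bound and a union bound show that w.h.p., for every $J$, this set contains all tuples generating $\mathcal U_J$. So (4) applies, and it remains to bound $\Gamma$.

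For now, let $Z$ be an i.i.d. sample of Poisson size with mean $m$. Define
$$G(Z)=\max_{\tau\in\mathcal T}\Big(m\,\mathbb E_zU_\tau(z)-\sum_iU_\tau(z_i)\Big).$$
Each sum is Poisson with mean at most $\bar M=\min(M',CJk)$. Hence $\ln\mathbb Ee^{\kappa G}\le J\bar d+\kappa^2\bar M/2$ for $\kappa\ge0$. Using Jensen's inequality when $\kappa<\sqrt{2J\bar d/\bar M}$, we obtain
$$\ln\mathbb Ee^{\kappa G}\le\kappa\sqrt{2M'J\bar d}+C\kappa^2Jk\qquad\text{for all }\kappa\ge0.\tag{5}$$

Next consider adding a point $z$. Jensen's inequality gives $F_\eta(Z+z)\le F_\eta(Z)$, because $\eta^2U_\tau/2\le S_\tau$. It also gives $F_0(Z)-F_0(Z+z)\le\langle S_\tau(z)\rangle_0\le J$. So for $0<\beta\le1/J$, the function $f=e^{\beta\Gamma}$ satisfies
$$f(Z+z)\le f(Z)\big(1+2\beta\langle S_\tau(z)\rangle_0\big).$$
Moreover, $m\,\mathbb E_z\langle S_\tau(z)\rangle_0\le CJk$.

Mecke's identity for Poisson samples states that
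$$\mathbb E\sum_if(Z)\,u_{Z-z_i}(z_i)=m\,\mathbb E[f(Z+z)\,u_Z(z)],$$
where $z\sim\mathcal D$ is independent of $Z$. All these expectations are finite, since $\Gamma(Z)\le|Z|$. Multiply Lemma 4 by $f$ and apply the identity. As $u_Z$ is a convex combination of the $U_\tau$, we get
$$\mathbb E[f\,\Gamma]\le\mathbb E[f\,Y],\qquad\text{where }Y=C\eta^2(G+C\beta Jk).$$
Since $e^{\beta Y}\ge f\cdot(1+\beta(Y-\Gamma))$, this implies $\mathbb Ee^{\beta\Gamma}\le\mathbb Ee^{\beta Y}$.

Take $\beta=\min(1/J,\ \eta^{-1}\sqrt{\ell/(Jk)})$. By (5) and Markov's inequality, except with probability $e^{-\ell}$,
$$\Gamma\le C\eta^2\sqrt{M'J\bar d}+C\eta\sqrt{\ell Jk}+\ell J.$$
Conditioning on $|Z|=m$ multiplies the failure probability by $O(\sqrt m)$, which leaves room for a union bound over $J$. Now (4) and $\ell\le t$ give
$$w(\mathcal U_J)\le C\eta\sqrt{M'J\bar d}+C\sqrt{\ell Jk}+3Jt/\eta.$$
Choose $\eta=\min(\eta_0,\ \sqrt{Jt}\,(M'J\bar d)^{-1/4})$, and use $\bar d\le t$. □

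The next lemma is deterministic. It says that, apart from a few popular coordinates, taking $J$-fold unions multiplies width by nearly $J$.

**Lemma 7.** *Let $\mathcal F$ be a nonempty family of subsets of $[m]$, each of size at most $r$. Let $W$ be the width of the family of unions of $J$ members of $\mathcal F$, with repetitions allowed. There is a set $Q$ with*
$$|Q|\le4Jr\quad\text{and}\quad w(\mathcal F,Q)\le C\ell^{3/2}\,W/J.$$

*Proof.* We may assume $|\mathcal F|\ge2$ and $J\le m$, so that $\omega:=W/J\ge1/(3m)$. Let $v$ be any random member of $\mathcal F$, jointly distributed with $g$. Call $i$ *heavy* if $\Pr[i\in v]>1/(2J)$. There are at most $2Jr$ heavy coordinates. We claim that
$$\sum_{i\text{ not heavy}}\mathbb E[g_iv_i]\le C\ell^{3/2}\omega.\tag{6}$$

The claim suffices. The vectors $(\mathbb E[g_iv_i])_i$ form a bounded convex set. So the minimax theorem provides a single $\lambda\in[0,1]^m$ with $\sum_i(1-\lambda_i)\le2Jr$ and
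$$\mathbb E\max_{v\in\mathcal F}\sum_i\lambda_ig_iv_i\le C\ell^{3/2}\omega.$$
Take $Q=\{i:\lambda_i<1/2\}$ and apply (W3).

To prove (6), delete the heavy coordinates; this does not increase $W$. Give each coordinate a uniform mark in $[0,1]$, independently of everything else, and let $R_q$ be the set of coordinates with marks at most $q$. Define
$$X_q=\mathbb E[v\mid R_q,\,v\cap R_q],\qquad D(q)=\mathbb E\|v-X_q\|_2^2,$$
and let $H(q)$ be the conditional entropy of $v\cap R_q$ given $R_q$.

*First, $D(q)\le C\omega/\sqrt q$.* Let $U$ be the union of $J$ independent copies $v^1,\dots,v^J$ of $v$. By (W2), the possible unions have a cover $N$ of radius $W/\sqrt q$ with $\ln|N|\le CW\sqrt q$. Let $\hat U\in N$ disagree least with $U$ on $R_q$. For fixed $U$ and $A\in N$,
$$\mathbb E\exp\big((1-e^{-1})q|A\triangle U|-|(A\triangle U)\cap R_q|\big)\le1.$$
So the maximum of this exponent over $N$ has expectation at most $\ln|N|$. Also $\mathbb E|(\hat U\triangle U)\cap R_q|\le W\sqrt q$, by comparison with the member of $N$ nearest to $U$. Hence $\mathbb E|\hat U\triangle U|\le CW/\sqrt q$.

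For a lower bound on the same quantity, reveal $R_q$ and every $v^j\cap R_q$. Fix $i$, and let $p_j$ be the conditional probability that $i\in v^j$. Any prediction of whether $i\in U$ errs with conditional probability at least $\Pi(1-\Pi)$, where $\Pi=\prod_j(1-p_j)$. Given $R_q$, the $p_j$ are i.i.d. with mean at most $1/(2J)$. Taking expectations given $R_q$, put $a=\mathbb E(1-p_1)$ and $b=\mathbb E(1-p_1)^2\ge1-1/J$. Then
$$\mathbb E[\Pi(1-\Pi)]=a^J-b^J\ge Jb^{J-1}(a-b)\ge\frac Je\,\mathbb E[p_1(1-p_1)].$$
Averaging over $R_q$ and summing over $i$ gives $\mathbb E|\hat U\triangle U|\ge JD(q)/e$, as required.

*Second, $H(q)\le C\ell\omega\sqrt q$ for $q\le1/2$ and for $q=1$.* Differentiating the polynomial $H$ shows that $(1-q)H'(q)$ is the sum over $i$ of the conditional entropies of $v_i$ given $(R_q,v\cap R_q)$. The binary entropy of $p$ is at most $C\ell p(1-p)+m^{-2}$. So for $q\le1/2$,
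$$H'(q)\le C\ell D(q)+2/m\le C\ell\omega/\sqrt q.$$
Integrate from $H(0)=0$. Subadditivity gives $H(1)\le2H(1/2)$.

*Finally, we chain.* For any event $\mathcal E$ of positive probability, $\|\mathbb E[g\mid\mathcal E]\|_2^2\le2\ln(1/\Pr[\mathcal E])$. Given the marks, $X_q-X_{q/2}$ is a function of $v\cap R_q$. Its mean squared norm is at most $D(q/2)$. By Cauchy–Schwarz,
$$\mathbb E[g\cdot(X_q-X_{q/2})]\le\sqrt{2H(q)D(q/2)}\le C\sqrt\ell\,\omega.$$
Start from $X_1=v$ and sum over $q=1,\frac12,\frac14,\dots$, stopping at the first $q\le m^{-3}$. There $X_q=\mathbb Ev$ unless $R_q\ne\emptyset$, so the remainder is $\mathbb E[g\cdot X_q]\le m^2q\le3\omega$. This proves (6). □

Lemma 6 says that the unions are narrow, and Lemma 7 transfers this to the error sets themselves.

**Lemma 8 (Isolation).** *For each $t\ge\bar d$, w.h.p. there is a set $Q\subseteq[m]$ with*
$$|Q|\le C\ell^5k\quad\text{and}\quad w(V_t,Q)\le C_2\ell^4t\sqrt d.$$

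*Proof.* If $t\ge\sqrt k$, then $Q=\emptyset$ works, by (W1) and $\mathrm{diam}(V_t)\le2(L^*+t)\le Ct^2$. Otherwise let $M_0=C_4\ell^4k$. If $M_0\ge m$, take $Q=[m]$. If not, assume the conclusions of Lemma 1 and of Lemma 6 with $M=\ell M_0$.

Start with $Q$ equal to the error set of an ERM, so that $|Q|\le M_0$. We show that while $w=w(V_t,Q)$ exceeds $C_2\ell^4t\sqrt d$, adding at most $28M_0$ points to $Q$ halves it. Since initially $w\le m$, there are at most $1+\log_2m$ such steps. For large $C_0$, we thus have $|Q|+7M_0\le M$ throughout.

The family $\mathcal F=\{e_h\setminus Q:h\in V_t\}$ contains the empty set. By (W1), its members have size at most $r=\min(2\pi w^2,L^*+t)$. Take $J=\lceil M_0/w^2\rceil\le m$, so that $Jr\le7M_0$. Every union of $J$ error sets of members of $V_t$ then has size at most $|Q|+Jr\le M$. So the $J$-fold unions of $\mathcal F$ are restrictions of members of $\mathcal U_J$.

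By Lemmas 6 and 7, adding at most $4Jr\le28M_0$ points to $Q$ reduces the width to at most
$$C\ell^{3/2}\left(\sqrt{tw}\,(\ell\bar d)^{1/4}+\frac w{\sqrt{C_4\ell^3}}+t\right)\le Cw\left(\frac1{\sqrt{C_2}}+\frac1{\sqrt{C_4}}+\frac1{C_2}\right).$$
This is at most $w/2$ when $C_2$ and $C_4$ are large. □

### Label complexity analysis

We can now prove the main result.

**Theorem 2.** *For every $\mathcal H$ and $\mathcal D$, Algorithm 1 returns the set of empirical risk minimizers with probability at least $1-\delta$. The expected number of labels it requests is*
$$\tilde O\left(d\,\nu m+\bar\theta\,d^{3/2}\sqrt{\nu m+d}\right).$$

*Proof.* Correctness is part of Theorem 1. As there, we may discard failure events of total probability $O(1/m)$, and there are $O(\ell)$ rounds.

Since $V\subseteq V_t$, Lemma 8 shows that Step 1 costs $\tilde O(k)$. In Step 2, the term $(w/t)^2\max_VL$ is $\tilde O(dk)$ when $t\le k$, because $w/t=\tilde O(\sqrt d)$ and $\max_VL\le Ck$. When $t>k$, this term is $\tilde O(d)$, as in Theorem 1.

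Lemmas 3 and 5 give $\mathbb E|\mathrm{DIS}(V_t)|=\tilde O(\bar\theta t\sqrt{dk})$ for $t\ge\bar d$. So the remaining term $d|\mathrm{DIS}(V)|/t$ has expectation $\tilde O(\bar\theta d^{3/2}\sqrt k)$. The same bound covers the final step, at which $V\subseteq V_{\bar d}$. Substituting $k=\nu m+d\ell$ completes the proof. □

Once $\nu m\ge\bar\theta^2d$, Theorems 1 and 2 together give $\tilde O(\min(d,\theta)\,\nu m)$. When $\bar\theta$ is too large for this to be useful, the ERM can still be located to any fixed resolution.

**Corollary 1.** *For every $\mathcal H$, $\mathcal D$ and $\gamma\in(0,1)$, an expected $\tilde O(dk+d^{3/2}\sqrt m/\gamma)$ labels suffice to find $h\in\mathcal H$ with $\mathbb E\max_{\hat h\in V_0}|h\triangle\hat h|\le\gamma m$.*

*Proof.* Let $t_\gamma=c\gamma\sqrt{m/\bar d}/\ell$. If $t_\gamma<\bar d$, the bound permits requesting every label. Otherwise stop the loop once $t\le t_\gamma$, and return any $h\in V$. Lemma 5 gives the accuracy. For the cost, repeat the proof of Theorem 2 with $|\mathrm{DIS}(V)|\le m$. □

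## Lower bounds

We begin with the example from the introduction. Let $s\ge8$, $\nu\le1/s$ and $\nu m\ge C\ln s$. Give mass $\nu$ to each of the points $1,\dots,s$, and the remaining mass to the point $0$. Let $\mathcal H=\{h_1,\dots,h_s\}$, where $h_j(x)=\mathbb 1[x=j]$. Then $d=1$ and $\bar\theta\le s/2$.

**Theorem 3.** *Suppose a learner returns an ERM with probability at least $0.9$ in one of the following settings. When all labels are $0$, its expected number of requests is:*

1. *$\Omega(s\sqrt{\nu m/\ln s})$, if it succeeds on i.i.d. pools from every distribution with this marginal;*
2. *$\Omega(s\nu m)$, if it succeeds on the pool with exactly $\nu m$ copies of each of $1,\dots,s$, under every labeling with at most one positive label.*

*Proof.* Under the zero labeling, at least $s/2$ of the $h_j$ are returned with probability at most $2/s\le1/4$. Fix such a $j$, and let $N_j$ be the expected number of requests at the point $j$.

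For part 1, flip each label at $j$ independently with probability $\beta=C\sqrt{\ln s/(\nu m)}$. By Chernoff's bound, $h_j$ becomes the unique ERM with probability at least $0.95$. For part 2, flip the label of one random copy of $j$, which makes $h_j$ the unique ERM, and let $\beta=1/(\nu m)$.

In either case the two runs coincide until a flipped label is requested. This has probability at most $\beta N_j$, so $\beta N_j\ge0.6$. Sum over $j$. □

Thus the second term of Theorem 2 is needed, and so is the randomness of the pool. We turn to the leading term.

**Theorem 4.** *Let $d$ be sufficiently large, $\nu\le(\ln d)/d$ and $\nu m\ge4d^2$. There are a class of VC dimension at most $d$ and a distribution with best error $\nu$ and $\bar\theta\le d$ for which the following holds. Any learner that returns an ERM with probability at least $1/2$ requests $\Omega(d\nu m/\ln d)$ labels in expectation, even if it knows the distribution.*

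We use two classical facts. First, let $S$ be a sum of independent Bernoulli variables with variance $\sigma^2$, and let $C\le u\le\sigma/C$. Then $S$ deviates from its mean by at least $u\sigma$, in either prescribed direction, with probability at least $e^{-u^2}$ (Ledoux and Talagrand, 1991, Lemma 8.1). Second, a hypergeometric variable is distributed as such a sum (Vatutin and Mikhailov, 1982).

*Proof.* Let $\Lambda=A\ln d$ for a large constant $A$, and let $\alpha=\Lambda/d$. Take $N=2^d$, $\mathcal X=\{0,1\}^N$ and $h_j(x)=x_j$. With probability $q=\nu/(2\alpha(1-\alpha))$, draw the label and all coordinates independently from Bernoulli$(\alpha)$. Otherwise set them all to $0$. All errors and pairwise distances equal $\nu$, so $\bar\theta\le q/\nu\le d$.

Tell the learner which examples are of the first kind, and condition on their number $n$. With probability $1-o(1)$ as $d\to\infty$, we have $n\ge qm/2=\Omega(d\nu m/\ln d)$. By Markov's inequality, it suffices to show that a learner making at most $\epsilon^2n/4$ requests succeeds with probability $o(1)$, for a small constant $\epsilon$.

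View these examples as the rows of a matrix $(x_{ij})$. Put
$$\kappa=\alpha n\ge d^2,\qquad\sigma^2=\alpha\kappa,\qquad u_0=\sqrt{d\kappa},\qquad v=\sigma\sqrt\Lambda=\alpha u_0.$$
Let $n_j=\sum_ix_{ij}$ and $\xi_j=\sum_ix_{ij}(y_i-\alpha)$. Let $F$ be the distribution function of $n_j$, and let $n_0$ be the least integer with $NF(n_0)\ge1$. Up to a term independent of $j$, $L(h_j)$ equals
$$\psi_j=(1-2\alpha)(n_j-n_0)-2\xi_j.$$

*Column sizes.* Chernoff's bound and the first fact give
$$u^2/(2\kappa)\le-\ln F(\kappa-u)\le2u^2/\kappa\qquad\text{for }u_0/16\le u\le4u_0.$$
In particular $\kappa-2u_0\le n_0\le\kappa-u_0/2$. The function $\ln F$ is concave on the integers. Comparing chords shows that its increments on $[\kappa-3u_0,\kappa-u_0/4]$ are of order $d/u_0=\Lambda/v$. By concavity, the upper bound on increments persists to the right of this interval.

Hence there are absolute constants $c_1\in(0,1]$ and $C_5$, independent of $A$, such that for $a=c_1/16$ the following hold with probability $1-o(1)$.

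- **(a)** At least $e^{c_1a\Lambda}$ columns have $n_j\le n_0+av$, and none has $n_j\le n_0-av$.
- **(b)** For every integer $l\ge1$, at most $e^{C_5l\Lambda}$ columns have $n_j\le n_0+lv$.
- **(c)** Every column has at most $2\kappa$ ones, and any two columns share at most $2\sigma^2$ ones.

Here (a) and (b) follow from Chebyshev's and Markov's inequalities. Statement (c) follows from Chernoff's bound, since $\sigma^2\ge\Lambda d$.

*Some column has a low score.* Condition on the labels and all the $n_j$. With probability $1-o(1)$, we have $|\sum_iy_i-\kappa|\le d^{1/4}\sqrt\kappa$. For the columns in (a), the $\xi_j$ are then independent shifted hypergeometric variables, with mean $o(v)$ and variance $(1+o(1))\sigma^2$. Each exceeds $\frac12\sqrt{c_1a}\,v=2av$ with probability at least $e^{-c_1a\Lambda/2}$. So with probability $1-o(1)$,
$$\min_j\psi_j\le av-4av=-3av.$$

*The learner does not find one.* Now condition instead on a matrix satisfying (a)–(c), and on the learner's random bits. *Mark* a column as soon as the labels at $b=\lceil\epsilon\kappa\rceil$ of its ones have been requested. When the learner stops, mark its output too. Then reveal the remaining labels in a fixed order.

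Let $B=\lceil1/\alpha\rceil$. If $B$ columns each had $b$ requested ones, then by (c) and Cauchy–Schwarz the number of requests would be at least
$$\frac{(Bb)^2}{Bb+2B^2\sigma^2}\ge\frac{\epsilon^2n}3.$$
So at most $B\le d$ columns are marked.

For a marked column, split $\xi_j=\xi_j'+\xi_j''$ into the parts revealed up to and after its marking. Let $l_j\ge1$ be the least integer with $n_j\le n_0+l_jv$. For each fixed $j$, the labels at its ones are i.i.d. in their order of revelation, and $\xi_j'$ is a centered partial sum of at most the first $b$ of them. The maximal Bernstein inequality and a union bound using (b) show that, with probability $1-o(1)$, all marked columns have
$$\xi_j'\le C\big(\sigma\sqrt{\epsilon l_j\Lambda}+l_j\Lambda\big)\le(C\sqrt\epsilon+o(1))\,l_jv.$$

Given the history at a marking time, $\xi_j''$ is a sum of at most $2\kappa$ fresh centered labels. There are at most $d$ markings. So by Bernstein's inequality, with probability $1-o(1)$, all marked columns have
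$$\xi_j''\le C\sigma\sqrt{\ln d}=Cv/\sqrt A.$$

For small $\epsilon$ and large $A$, the output column therefore has $\xi_j\le al_jv/4$. If $l_j=1$, then (a) gives $\psi_j\ge-3av/2$. If $l_j\ge2$, then $n_j-n_0\ge l_jv/2$, and so $\psi_j>0$. In neither case is the output an ERM. □

Theorem 4 applies with $m$ polynomial in $d$, where the factors hidden in Theorem 2 are polylogarithmic in $d$. So no bound with leading term $\tilde O(d^{1-c}\nu m)$ is possible, whatever polynomial in $d$ and $\bar\theta$ multiplies the square-root term.

## Conclusion and future work

An i.i.d. sample can be completed so that its empirical risk minimizers are unchanged. For large samples and bounded $\bar\theta$, this takes $\tilde O(\min(d,\theta))$ labels per mistake of the best hypothesis, which is tight in the worst case up to logarithms. The saving over disagreement-based sampling comes from the sample's own fluctuations, which break most near-ties.

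Three limitations remain. We have not optimized the logarithmic factors, and we do not know the right power of $d$ in the lower-order term. Algorithm 1 manipulates its candidate set explicitly, so it is not computationally efficient in general. Finally, it revisits the pool, whereas the algorithm of Dasgupta, Hsu, and Monteleoni makes a single pass. A one-pass learner must discard points before the fluctuations that decide the winner have occurred, and the cost of losslessness in that model is open.

## References

Asadi, A.; Abbe, E.; and Verdú, S. 2018. Chaining mutual information and tightening generalization bounds. In *NeurIPS*.

Balcan, M.-F.; Beygelzimer, A.; and Langford, J. 2006. Agnostic active learning. In *ICML*.

Beier, R., and Vöcking, B. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35(4).

Caponnetto, A., and Rakhlin, A. 2006. Stability properties of empirical risk minimization over Donsker classes. *JMLR* 7.

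Chatterjee, S. 2005. An error bound in the Sudakov–Fernique inequality. arXiv preprint.

Chatterjee, S. 2007. Stein's method for concentration inequalities. *Probability Theory and Related Fields* 138.

Cohn, D.; Atlas, L.; and Ladner, R. 1994. Improving generalization with active learning. *Machine Learning* 15(2).

Dasgupta, S.; Hsu, D.; and Monteleoni, C. 2007. A general agnostic active learning algorithm. In *NIPS*.

Gilmer, J. 2022. A constant lower bound for the union-closed sets conjecture. arXiv preprint.

Hanneke, S. 2007. A bound on the label complexity of agnostic active learning. In *ICML*.

Hanneke, S. 2025. Agnostic active learning is always better than passive learning. In *NeurIPS*.

Hanneke, S., and Yang, L. 2015. Minimax analysis of active learning. *JMLR* 16.

Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* 69.

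Jain, L., and Jamieson, K. 2019. A new perspective on pool-based active classification and false-discovery control. In *NeurIPS*.

Katz-Samuels, J.; Zhang, J.; Jain, L.; and Jamieson, K. 2021. Improved algorithms for agnostic pool-based active classification. In *ICML*.

Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Mulmuley, K.; Vazirani, U.; and Vazirani, V. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7.

Vatutin, V., and Mikhailov, V. 1982. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and its Applications* 27.
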